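\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\cP}{\mathcal P}
\newcommand{\bP}{\bar{\mathcal P}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{When Does Termination Risk Hasten the Exercise\\ of a Multiple-Exercise Put?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how an independent random termination time moves the exercise boundary of a put with maturity $T$, $m$ optional rights and refractory period $\delta$.
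Ano asked whether termination risk always enlarges the exercise region, as it does for one right.
The answer depends on the time to maturity.
In every risk-neutral exponential L\'evy model with a positive interest rate and a price that can fall, Poisson termination strictly raises all perpetual thresholds.
It also strictly raises the finite-maturity boundaries once the time to maturity exceeds a bound independent of $m$.
The proof bounds the sensitivity of the thresholds from below by the difference between an integral of at-the-money put prices and its Riemann sum.
The bound is sharp as $m\to\infty$, and a pathwise inequality shows that it is positive.
Near maturity the comparison is reversed.
In the Black--Scholes model, for fixed $m\ge2$, a hazard rate between two positive constants and sufficiently small $\delta$, termination does not lower the boundary up to time $T-m\delta$, but strictly lowers it on an interval ending at each deadline $T-j\delta$, $1\le j<m$.
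\end{abstract}

\section{Introduction}
The holder of an American put exercises earlier when the contract can be cancelled at an independent random time, because cancellation lowers the value of waiting and leaves the immediate payoff unchanged.
This is an instance of the principle that impatience hastens stopping; see \citet{QS}.
We examine what remains of the principle when the holder has several rights whose exercises must be at least $\delta$ apart.
An exercise then yields both a payoff and the remaining rights, and termination devalues those rights too.

Multiple stopping with a refractory period was developed for swing options by \citet{CT}.
Perpetual contracts in L\'evy models were treated by \citet{ZM}, \citet{LYZ} and \citet{LZ}, who studied the optimality of threshold rules and the ordering of the thresholds in the number of rights.
For finite maturity in the Black--Scholes model, \citet{DK} analyzed the put with obligatory rights.
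For optional rights, \citet{Ano} proved that there is a single exercise boundary $b^{[m]}$, and he considered more general diffusions in \cite{AnoDiff}.
With optional rights the \emph{feasibility deadlines}
\[
 d_j:=T-j\delta,\qquad j=0,1,2,\ldots,
\]
play a special role, since $d_j$ is the last time from which $j+1$ exercises are possible.

Let $\bar b^{[m]}$ be the boundary under termination risk.
The question whether
\begin{equation}\label{eq:question}
 \bar b^{[m]}(t)\ge b^{[m]}(t)
\end{equation}
for $m\ge2$ and $t\le T-\delta$ is posed in \cite[Section~7.3]{Ano}.
It is left open there even for Poisson termination, which amounts to raising the discount rate with the asset dynamics fixed.
The effect of random maturity is identified in \cite{AnoGRW} for a lattice model with one exercise per date, but in that model an exercise blocks no later date.

Our first contribution is that \eqref{eq:question} holds strictly at long horizons under Poisson termination.
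This is true in every risk-neutral exponential L\'evy model with interest rate $r>0$ and a price that can fall.
Let $x_m(\rho)$ be the perpetual threshold with $m$ rights and discount rate $\rho\ge r$.
Let $p(s)$ be the undiscounted price of an at-the-money European put with unit strike and maturity $s$.
Theorem~\ref{th:perpetual} shows that, for almost every $\rho>r$,
\begin{equation}\label{eq:intro}
 \frac{\mathrm d}{\mathrm d\rho}\log x_m(\rho)\ \ge\
 \Delta(\rho):=\int_0^\infty e^{-\rho s}p(s)\dd s-\delta\sum_{n\ge1}e^{-\rho n\delta}p(n\delta)\ >\ 0 .
\end{equation}
The integral is the effect of impatience on a single right.
The sum bounds the opposite effect, which comes from the devaluation of the later rights.
For the limiting threshold as $m\to\infty$, the first inequality is an equality.
The perpetual comparison therefore depends on the sign of a quadrature error, and we show that this sign is the same in all these models.
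Theorem~\ref{th:long} transfers the result to long finite maturities, uniformly in $m$.

Our second contribution is that \eqref{eq:question} is false near maturity.
Consider the Black--Scholes model, fix $m\ge2$, and let the hazard rate lie between two positive constants.
For sufficiently small $\delta$, Theorem~\ref{th:short} gives
\[
 \bar b^{[m]}(t)\ge b^{[m]}(t)\quad(t\le d_m),\qquad\qquad
 \bar b^{[m]}(d_j)<b^{[m]}(d_j)\quad(1\le j\le m-1),
\]
and the reversal persists on an interval to the left of each deadline.
Thus $d_m$ cannot be replaced by $d_{m-1}$.
Both conclusions follow from one estimate on the value lost during a refractory period.
For two rights, Theorem~\ref{th:two} gives an explicit sufficient condition.
It covers the numerical parameters of \cite{Ano} with any Poisson intensity in $(0,25]$.
We do not decide whether \eqref{eq:question} holds up to $d_m$ for all values of the parameters; see Remark~\ref{rem:scope}.

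Two of our tools are known.
The Bermudan recursion for exercise premiums is taken from \cite{Ano}.
The representation of perpetual values through the running infimum follows \citet{Mordecki} for one right and \cite{LZ} for several rights.
Differences between Spitzer integrals and their Riemann sums also occur in the study of discretely monitored extrema, where they are expanded for small mesh \cite{DL}.
Here we need the sign of $\Delta$ at a fixed mesh.

Section~\ref{sec:model} introduces the model and the Bermudan scheme.
Section~\ref{sec:perpetual} proves \eqref{eq:intro}, and Section~\ref{sec:long} treats long finite horizons.
Section~\ref{sec:deadline} establishes the reversal at the deadlines.
The estimates for short refractory periods are in the appendix.

\section{Model and random termination}\label{sec:model}
\subsection{Multiple stopping under termination risk}
Let $Z$ be a L\'evy process with $Z_0=0$ that is not a subordinator.
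Put $R_s:=e^{Z_s}$ and assume that
\[
 \E[R_s]=e^{rs},\qquad r>0.
\]
These are the \emph{standing assumptions}.
An asset worth $x$ at time $t$ is worth $xR_s$ at time $t+s$.
The Black--Scholes model is the case $Z_s=\mu s+\sigma B_s$, where $B$ is a Brownian motion, $\sigma>0$ and $\mu=r-\sigma^2/2$.
We scale the strike to one and write
\[
 g(x):=1-x,\qquad p(s):=\E[(1-R_s)^+].
\]
Since $Z$ is not a subordinator, $p(s)>0$ for every $s>0$.

The termination time is independent of $Z$ and has a measurable hazard rate $\lambda(\cdot)$ with values in $[0,\lambda^*]$, where $\lambda^*<\infty$.
Its conditional survival function is $\pi_t(s):=\exp(-\int_t^{t+s}\lambda(u)\dd u)$.
\emph{Poisson termination} means that $\lambda$ is constant.
We allow negative calendar times, so that every $d_j$ is available.
For $\delta>0$ the value of $m$ rights is
\begin{equation}\label{eq:value}
 \bar V^{[m]}(t,x):=\sup\,\E\Bigl[\sum_{i=1}^m e^{-r\tau_i}\pi_t(\tau_i)\,g^+(xR_{\tau_i})\one_{\{t+\tau_i\le T\}}\Bigr].
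\end{equation}
The supremum is over $[0,\infty]$-valued stopping times of $Z$ with $\tau_{i+1}\ge\tau_i+\delta$, and infinite times earn nothing.
This is the direct termination-risk value of \cite[Section~7.1]{Ano}.
It vanishes for $m=0$ and for $t>T$.

Define the space-time semigroup
\[
 \bP_s\phi(t,x):=e^{-rs}\pi_t(s)\E[\phi(t+s,xR_s)]
\]
and, for $t\le T$, the \emph{excess value} and the \emph{waiting loss}
\[
 \bar\Xi^{[m]}:=\bar V^{[m]}-g-\bP_\delta\bar V^{[m-1]},\qquad
 \bar W^{[m]}:=\bar V^{[m]}-\bP_\delta\bar V^{[m]} .
\]
Both are continuous in $x$, because $\bar V^{[m]}$ is $m$-Lipschitz in $x$.
The exercise set is $\{\bar\Xi^{[m]}=0\}$.
Using $g$ instead of $g^+$ here only discards exercises above the strike.
Symbols without a bar refer to $\lambda\equiv0$.

\subsection{Bermudan approximation}
Given a time $t_0\le T$ of interest, restrict exercise to the grid
$\mathbb G:=\{t_0,T\}+(\delta/n)\mathbb Z$, where $n\ge2$.
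For $t\in\mathbb G$ let $h=h(t)$ be the distance to the next grid point, so that $h(t+\delta)=h(t)$.
The Bermudan values satisfy $\bar v_0=0$, $\bar v_k=0$ for $t>T$, and
\begin{equation}\label{eq:dp}
 \bar v_k=\max\{g+\bP_\delta\bar v_{k-1},\ \bP_h\bar v_k\},\qquad t\le T.
\end{equation}
We may write $g$ for $g^+$ in \eqref{eq:dp} because $\bP_h\bar v_k\ge\bP_\delta\bar v_k\ge\bP_\delta\bar v_{k-1}$.

Rounding exercise times up to the grid preserves their separation, since the grid is $\delta$-periodic.
It also preserves the constraint of maturity, since $T\in\mathbb G$.
By right continuity of $R$ and bounded convergence, $\bar v_k\to\bar V^{[k]}$ as $n\to\infty$ at all times in $\{t_0,T\}+\delta\mathbb Z$.
We call this passage \emph{refining the grid}.

For grid times $t\le T$ put
\[
 \bar z_k:=g+\bP_\delta\bar v_{k-1}-\bP_h\bar v_k,\qquad
 \bar e_k:=\bar z_k^+,\qquad \bar u_k:=\bar z_k^-,\qquad \bar f_k:=g+\bar u_k,
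\]
and let $\bar e_k:=0$ for $t>T$ or $k=0$.
Thus $\bar e_k=\bar v_k-\bP_h\bar v_k$ is the exercise premium, $\bar u_k$ is the excess value, and $\bar f_k=\bar v_k-\bP_\delta\bar v_{k-1}$ is the marginal-right value.
By telescoping, the Bermudan waiting loss is
\[
 \bar w_k:=\bar v_k-\bP_\delta\bar v_k=\sum_{0\le s<\delta}\bP_s\bar e_k .
\]
Sums over $s$ always run over those $s$ for which $t+s\in\mathbb G$.

\begin{lemma}[Bermudan identities; cf.\ \cite{Ano}]\label{lem:berm}
Let $k\ge1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item We have $\bar z_k(T,\cdot)=g$. For $t<T$, with $\bar\ell:=1-e^{-rh}\pi_t(h)-(1-\pi_t(h))x$,
\begin{align}
 \bar z_k&=\bar\ell-\bP_h\bar u_k+\bP_\delta\bar e_{k-1}\label{eq:za}\\
 &=1-e^{-rh}-\cP_h\bar u_k+\bP_\delta\bar e_{k-1}+(1-\pi_t(h))\cP_h\bar f_k.\label{eq:zb}
\end{align}
\item $g^+\le\bar f_k\le1$.
\item $\bar z_k$ is continuous and nonincreasing in $x$, and nondecreasing in $k$.
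\item For $t<d_{k-1}$, both $\bar\ell+\bP_\delta\bar e_{k-1}$ and $\bar e_k$ are at most $k(r+\lambda^*)h$.
\item If $k>j\ge0$, then $\bar u_k=\bar u_{j+1}$ on $(d_{j+1},d_j]$, and $\bar u_k(d_j,\cdot)=(\bar w_j(d_j,\cdot)-g)^+$.
\end{enumerate}
\end{lemma}
\begin{proof}
Substituting $\bar v_k=\bar f_k+\bP_\delta\bar v_{k-1}$ and using $h(t+\delta)=h(t)$ gives
$\bar z_k=g-\bP_h\bar f_k+\bP_\delta\bar e_{k-1}$ for $t<T$.
Since $\cP_hg=e^{-rh}-x$, this proves (i).
It also gives $\bar f_k=\max\{g,\bP_h\bar f_k-\bP_\delta\bar e_{k-1}\}$, so $g\le\bar f_k\le1$ by backward induction.
The inequalities $\bar v_k\ge\bar v_{k-1}\ge\bP_\delta\bar v_{k-1}$ give $\bar f_k\ge0$ and complete (ii).

The right side of \eqref{eq:za} is order preserving as a function of $\bar z_k(t+h,\cdot)$ and of $\bar e_{k-1}(t+\delta,\cdot)$.
Moreover $\bar\ell$ is nonincreasing in $x$, and $\bar e_1\ge\bar e_0$.
Induction on $k$, with backward induction in $t$ at each level, proves (iii).
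Assertion (iv) follows by induction from \eqref{eq:za} and $\bar\ell\le(r+\lambda^*)h$.

For $t>d_j$ at most $j$ exercises fit before maturity, so $\bar v_k=\bar v_j$ there for all $k\ge j$.
This gives the first part of (v).
At $t=d_j$ it gives $\bar v_k=\max\{g+\bP_\delta\bar v_j,\bP_h\bar v_j\}$.
Since $\bar v_k\ge\bar v_j\ge\bP_h\bar v_j$, the second entry may be replaced by $\bar v_j$, and the second part follows.
\end{proof}

\subsection{Exercise boundaries}
Let $b_*>0$ be the threshold of the perpetual one-right put without termination; see \cite{Mordecki} or Proposition~\ref{prop:factor} below.

\begin{proposition}[Boundaries under termination]\label{prop:boundary}
For $t\le T$, the zero set of $\bar\Xi^{[m]}(t,\cdot)$ is an interval $(0,\bar b^{[m]}(t)]$, and
\[
 b_*\le\bar b^{[1]}(t)\le\bar b^{[2]}(t)\le\cdots\le1,\qquad
 \bar b^{[m]}(t)\ge e^{-(m-1)\lambda^*\delta}\,b^{[m]}(t).
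\]
Likewise $\{\bar z_k(t,\cdot)\ge0\}=(0,\bar b_k(t)]$ on every grid, with $b_*\le\bar b_k(t)\le1$.
\end{proposition}
\begin{proof}
Put $\gamma:=e^{-\lambda^*\delta}$.
For $1\le k\le m$ we have
\[
 \bar z_k(t,\gamma^{m-1}x)\ge\gamma^{k-1}z_k(t,x).
\]
This is clear at $t=T$, and it propagates through \eqref{eq:zb} because $\bar f_k\ge0$ and $\pi_t(\delta)\ge\gamma$.
The case $m=1$ gives $\bar u_1\le u_1$.
For $x\le b_*$ the perpetual value equals $g(x)$, so $u_1(t,x)=0$.
By Lemma~\ref{lem:berm}, $\bar u_k$ is nondecreasing in $x$, nonincreasing in $k$ and at least $x-1$.
All these properties survive refinement of the grid, and they imply the assertions.
\end{proof}

\section{The perpetual put under Poisson termination}\label{sec:perpetual}
In this section $T=\infty$ and $\lambda\ge0$ is constant.
Put $\rho:=r+\lambda$ and $q:=e^{-\rho\delta}$.
We denote the value \eqref{eq:value} and the excess value by $V^{[m]}_\rho(x)$ and $\Xi^{[m]}_\rho(x)$.

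Let $\mathbf e$ be exponential with rate $\rho$, and let $\Pp(N=n)=(1-q)q^n$ for $n\ge0$.
Both variables are independent of $Z$.
Put
\[
 I:=\inf_{s\le\mathbf e}R_s,\qquad S_n:=R_{n\delta},\qquad
 \underline S:=\min_{0\le n\le N}S_n,\qquad \overline S:=\max_{0\le n\le N}S_n .
\]
We use the Wiener--Hopf factorization in the following form; see \cite[Chapter~6]{Kyprianou} and \cite[Chapter~XVIII]{Feller}.
First,
\begin{equation}\label{eq:spitzer}
 \log\E[I]=-\int_0^\infty e^{-\rho s}\frac{p(s)}s\dd s,\qquad
 \log\E[\underline S]=-\sum_{n\ge1}q^n\frac{p(n\delta)}n .
\end{equation}
Second, $S_N$ has the law of the product of independent copies of $\underline S$ and $\overline S$.

\subsection{Factorization of the thresholds}
Set $\psi_0:=0$ and
\begin{equation}\label{eq:psi}
 \psi_m(y):=1-y+q\,\E[\psi_{m-1}^+(yS_1)],\qquad y>0,\quad m\ge1.
\end{equation}
By induction, $\psi_m(y)+y$ is continuous and nonincreasing in $y$, is nondecreasing in $m\ge1$, and lies in $[1,1/(1-q)]$.
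Hence $\psi_m$ has a unique zero $y_m$, and $1=y_1\le y_2\le\cdots\le1/(1-q)$.
We put $y_0:=0$.

The next proposition is the put version of the averaging argument of \cite{LZ}.
Its product form is analogous to the index rule of \citet{Nash} for generalized bandits.

\begin{proposition}[Perpetual thresholds]\label{prop:factor}
Put $x_1:=\E[I]$ and $x_m=x_m(\rho):=x_1y_m$. Then
\[
 V^{[m]}_\rho(x)=\E[\psi_m^+(xI/x_1)],\qquad \Xi^{[m]}_\rho(x)=\E[\psi_m^-(xI/x_1)],
\]
and the exercise set is $(0,x_m]$.
With $k$ rights in hand, it is optimal to exercise at the first permitted time at which the price is at most $x_k$.
\end{proposition}
\begin{proof}
Let $U_k(x):=\E[\psi_k^+(xI/x_1)]$.
By the strong Markov property and the lack of memory of $\mathbf e$, every stopping time $\tau$ satisfies
\[
 \E[e^{-\rho\tau}U_k(xR_\tau)]=\E\Bigl[\sup_{\tau\le s\le\mathbf e}\psi_k^+(xR_s/x_1);\ \tau<\mathbf e\Bigr].
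\]
This quantity is nonincreasing in $\tau$.
It does not change when $\tau$ is replaced by $\inf\{s\ge\tau:xR_s\le x_k\}$.

By \eqref{eq:psi}, $g(x)+\bP_\delta U_{k-1}(x)=\E[\psi_k(xI/x_1)]$.
Also $U_k\ge U_{k-1}\ge\bP_\delta U_{k-1}$.
Hence $U_k\ge g^++\bP_\delta U_{k-1}$, with equality on $(0,x_k]$.
For an admissible sequence, with $\tau_0:=-\delta$ and $k=m-i+1$, we obtain
\[
 \E[e^{-\rho(\tau_{i-1}+\delta)}U_k(xR_{\tau_{i-1}+\delta})]
 \ge\E[e^{-\rho\tau_i}g^+(xR_{\tau_i})]+\E[e^{-\rho(\tau_i+\delta)}U_{k-1}(xR_{\tau_i+\delta})],
\]
with equality for the threshold rule.
Summing over $i$ proves $U_m=V_\rho^{[m]}$ and the optimality of that rule.
The formula for $\Xi^{[m]}_\rho$ follows.
It is positive for $x>x_m$ because $\Pp(I>1-\eps)>0$ for every $\eps>0$.
\end{proof}

The two factors of $x_m$ move in opposite directions.
By \eqref{eq:spitzer}, $x_1$ increases with $\rho$.
By \eqref{eq:psi}, $y_m$ is nonincreasing in $\rho$.

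\subsection{Sensitivity to the discount rate}
\begin{lemma}[The effect of the later rights]\label{lem:sens}
For every $m$, the function $\rho\mapsto\log y_m$ is Lipschitz, and
\[
 -\frac{\mathrm d}{\mathrm d\rho}\log y_m\le\delta\sum_{n\ge1}q^np(n\delta)\qquad\text{for almost every }\rho>r.
\]
Moreover, $y_m\uparrow1/\E[\underline S]$ as $m\to\infty$, for every $\rho\ge r$.
\end{lemma}
\begin{proof}
\emph{Step 1: an envelope formula.}
The recursion \eqref{eq:psi} is the dynamic-programming equation for
\[
 \psi_m(y)=\max_{1\le\nu\le m}\E\Bigl[\sum_{n<\nu}q^n(1-yS_n)\Bigr],
\]
where $\nu$ is a stopping time of $(S_n)$.
The maximum is attained by $\min\{n\ge1:yS_n\ge y_{m-n}\}$.
Therefore
\[
 y_m=\max_{1\le\nu\le m}\frac{\E[\sum_{n<\nu}q^n]}{\E[\sum_{n<\nu}q^nS_n]} .
\]
The logarithm of each ratio is $m\delta$-Lipschitz in $\rho$, and hence so is $\log y_m$.

Fix a point $\rho$ at which $\log y_m$ is differentiable.
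Its derivative there equals that of the logarithm of any maximizing ratio.
Put
\[
 Y_k:=\frac{y_mS_k}{y_{m-k}}\quad(0\le k<m),\qquad Y_m:=\infty,\qquad
 \nu:=\min\{k\ge1:Y_k\ge1\}.
\]
Then $\nu$ is a maximizer.
With $A:=\E[\sum_{n<\nu}q^n]$ we obtain
\begin{equation}\label{eq:envelope}
 -\frac A\delta\,\frac{\mathrm d}{\mathrm d\rho}\log y_m
 =\E\Bigl[\sum_{n<\nu}nq^n(1-y_mS_n)\Bigr]
 =\E\Bigl[\sum_{1\le k<\nu}q^k\psi_{m-k}(y_{m-k}Y_k)\Bigr].
\end{equation}
For the second equality, write $n=\sum_{k=1}^n1$ and apply the Markov property at time $k$.

\emph{Step 2: a bound that does not depend on the number of rights.}
We claim that, for $j\ge1$ and $0<y\le1$,
\begin{equation}\label{eq:chi}
 \psi_j(y_jy)\le\chi(y):=\frac{\E[(1-y\overline S)^+]}{1-q}.
\end{equation}
We integrate over the strike, as \citet{Whittle} integrates over a retirement reward.
The function
\[
 F(\kappa):=\max_{0\le\nu'\le j}\E\Bigl[\sum_{n<\nu'}q^n(\kappa-y_jyS_n)\Bigr]
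\]
is convex and Lipschitz, with $F(0)=0$ and $F(1)=\psi_j(y_jy)$.
For $\kappa>0$ the maximum is attained by $\nu_\kappa:=\min\{n\ge0:y_jyS_n\ge\kappa y_{j-n}\}$.
Since $y_{j-n}\le y_j$, the event $\{\nu_\kappa>n\}$ implies $y\max_{l\le n}S_l<\kappa$.
Hence, for almost every $\kappa$,
\[
 F'(\kappa)=\sum_{n\ge0}q^n\Pp(\nu_\kappa>n)\le\frac{\Pp(y\overline S<\kappa)}{1-q}.
\]
Integration over $(0,1)$ proves \eqref{eq:chi}.

\emph{Step 3: comparison with the reflected walk.}
Consider the Markov chain $Q_{k+1}:=\min\{1,Q_kS_{k+1}/S_k\}$ on $(0,1]$.
It is monotone in its starting point.
If $Q_0=1$, then $Q_k=\min_{l\le k}S_k/S_l$, which has the law of $\min_{l\le k}S_l$.
For a bounded nonincreasing function $\phi$ on $(0,1]$, put
\[
 H_\phi(y):=\sum_{k\ge0}q^k\bigl(\E[\phi(Q_k)\mid Q_0=y\wedge1]-\E[\phi(Q_k)\mid Q_0=1]\bigr).
\]
Then $H_\phi$ is bounded and nonincreasing, and it vanishes on $[1,\infty]$.
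Conditioning on the first step gives
\begin{equation}\label{eq:poisson}
 H_\phi(y)-q\,\E[H_\phi(yS_1)]=\phi(y)-\E[\phi(\underline S)],\qquad0<y\le1.
\end{equation}
We have $Y_0=1$, $Y_k\le1$ for $k<\nu$, and $Y_{k+1}\ge Y_kS_{k+1}/S_k$.
Thus \eqref{eq:poisson} yields
\[
 \E\Bigl[\sum_{k<\nu}q^k\bigl(\chi(Y_k)-\E[\chi(\underline S)]\bigr)\Bigr]
 \le\E\Bigl[\sum_{k<\nu}q^k\bigl(H_\chi(Y_k)-qH_\chi(Y_{k+1})\bigr)\Bigr]=0,
\]
because the last sum telescopes and $H_\chi(Y_0)=H_\chi(Y_\nu)=0$.
Combining this with \eqref{eq:envelope}, \eqref{eq:chi} and the factorization of $S_N$, we get
\[
 -\frac1\delta\,\frac{\mathrm d}{\mathrm d\rho}\log y_m\le\E[\chi(\underline S)]
 =\frac{\E[(1-S_N)^+]}{1-q}=\sum_{n\ge1}q^np(n\delta).
\]

\emph{Step 4: the limit.}
Let $a:=1/\E[\underline S]$ and $\phi(y):=1-ay$, so that $\E[\phi(\underline S)]=0$.
The function $1-ay+q\E[H_\phi(yS_1)]$ is decreasing.
By \eqref{eq:poisson} it equals $H_\phi(y)$ for $y\le1$, and in particular it vanishes at $y=1$.
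Its positive part is therefore $H_\phi$.
Hence $H_\phi(\cdot/a)$ is a bounded fixed point of the map $\psi_{m-1}^+\mapsto\psi_m^+$, which is a $q$-contraction in the supremum norm.
It follows that $\psi_m(a)\to0$.
Finally $|y_m-a|\le|\psi_m(a)|$, since $\psi_m$ has slope at most $-1$.
\end{proof}

\subsection{A sampling inequality}
It remains to find the sign of $\Delta(\rho)$ in \eqref{eq:intro}.
The integrand $e^{-\rho s}p(s)$ vanishes at zero and at infinity and is positive in between.
It is therefore neither monotone, convex nor concave, and we argue pathwise instead.

\begin{lemma}[Alternating inversions]\label{lem:alt}
For all real numbers $a_1,\ldots,a_M$,
\[
 \sum_{i<j}(-1)^{j-i+1}(a_i-a_j)^+\ge0 .
\]
\end{lemma}
\begin{proof}
With $\xi_i:=\one_{\{a_i>y\}}$ we have $(a_i-a_j)^+=\int\xi_i(1-\xi_j)\dd y$.
Fix $y$ and put $n:=\sum_i(-1)^{M-i}\xi_i$.
Since $\sum_{j>i}(-1)^{j-i+1}=\frac12(1-(-1)^{M-i})$ and $\xi_i^2=\xi_i$,
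\[
 \sum_{i<j}(-1)^{j-i+1}\xi_i(1-\xi_j)
 =\frac12\Bigl(\sum_i\xi_i-n\Bigr)+\frac12\Bigl(n^2-\sum_i\xi_i\Bigr)=\frac{n(n-1)}2 .
\]
This is nonnegative because $n$ is an integer.
\end{proof}

The binary identity in this proof is classical in other settings.
It computes the size of the $2$-core of a partition \cite{JK}, and the same use of integrality underlies the hypermetric inequalities \cite{DeLa}.

\begin{theorem}[Sampling inequality]\label{th:sampling}
Under the standing assumptions, for all $\delta>0$ and $\rho>r$,
\[
 \delta\sum_{n\ge1}e^{-\rho n\delta}p(n\delta)<\int_0^\infty e^{-\rho s}p(s)\dd s .
\]
\end{theorem}
\begin{proof}
Let $U$ and $U'$ be uniform on $[0,\delta)$, with $U,U',\mathbf e,Z$ independent.
Let $t_1<\cdots<t_M$ be the points of the two progressions $(U+n\delta)_{n\ge0}$ and $(U'+n\delta)_{n\ge0}$ that lie in $[0,\mathbf e]$.
By Lemma~\ref{lem:alt},
\[
 \Sigma:=\sum_{i<j}(-1)^{j-i+1}(R_{t_i}-R_{t_j})^+\ge0 .
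\]
The progressions interlace, so $j-i$ is odd exactly when $t_i$ and $t_j$ come from different progressions.
For fixed $s<t$,
\[
 \E[(R_s-R_t)^+;\ t\le\mathbf e]=e^{-(\rho-r)s}\,e^{-\rho(t-s)}p(t-s).
\]
The pairs $(s,t)$ from different progressions have intensity $2\delta^{-2}\dd s\dd t$ on $\{0<s<t\}$.
For each $n\ge1$, the pairs $(s,s+n\delta)$ within one progression have total intensity $2\delta^{-1}\dd s$.
Both contributions to $\E[\Sigma]$ are finite, and
\[
 \E[\Sigma]=\frac{2\Delta(\rho)}{\delta^2(\rho-r)} .
\]
The event $\{M=2,\ R_{t_2}<R_{t_1}\}$ has positive probability, and $\Sigma>0$ on it.
Hence $\Delta(\rho)>0$.
\end{proof}

\subsection{Comparison of the thresholds}
\begin{theorem}[Termination raises every perpetual threshold]\label{th:perpetual}
Under the standing assumptions, for all $\delta>0$, $m\ge1$ and $r\le\rho_1<\rho_2$,
\begin{equation}\label{eq:main}
 \log\frac{x_m(\rho_2)}{x_m(\rho_1)}\ \ge\ \int_{\rho_1}^{\rho_2}\Delta(\rho)\dd\rho\ >\ 0 .
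\end{equation}
Moreover, as $m\to\infty$,
\begin{equation}\label{eq:xinf}
 x_m(\rho)\uparrow x_\infty(\rho):=\exp\Bigl(\sum_{n\ge1}e^{-\rho n\delta}\frac{p(n\delta)}n-\int_0^\infty e^{-\rho s}\frac{p(s)}s\dd s\Bigr),
\end{equation}
and the first inequality in \eqref{eq:main} becomes an equality in this limit.
\end{theorem}
\begin{proof}
By \eqref{eq:spitzer}, the derivative of $\log x_1$ is $\int_0^\infty e^{-\rho s}p(s)\dd s$.
Since $x_m=x_1y_m$, Lemma~\ref{lem:sens} gives the first inequality, and Theorem~\ref{th:sampling} gives the second.
The limit in Lemma~\ref{lem:sens} and \eqref{eq:spitzer} give \eqref{eq:xinf}.
The derivative of $\log x_\infty$ is $\Delta$.
\end{proof}

By induction on $i$, the threshold rule for $\rho_2$ schedules its $i$th exercise no later than the threshold rule for $\rho_1$, along every price path.

\section{Long finite horizons}\label{sec:long}
We return to finite $T$, still with a constant hazard rate and $\rho=r+\lambda$.

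\begin{lemma}[Convergence uniformly in the number of rights]\label{lem:conv}
For every constant $\lambda\ge0$,
\[
 \sup_{m\ge1}\bigl|\log\bar b^{[m]}(t)-\log x_m(\rho)\bigr|\longrightarrow0\qquad\text{as }T-t\to\infty .
\]
\end{lemma}
\begin{proof}
Fix $\eps>0$.

\emph{Step 1: the upper bound.}
The exercises after time $T$ are worth at most $e^{-\rho(T-t)}/(1-q)$ in total, whatever the number of rights.
Hence $\bar\Xi^{[m]}(t,x)=0$ implies $\Xi^{[m]}_\rho(x)\le e^{-\rho(T-t)}/(1-q)$.
On the other hand, $\psi_m^-(y)\ge(y-y_m)^+$ and $y_m\ge1$.
For $x\ge(1+\eps)x_m$, Proposition~\ref{prop:factor} therefore gives
\[
 \Xi_\rho^{[m]}(x)\ge\E[((1+\eps)I-1)^+]>0 .
\]
Thus $\bar b^{[m]}(t)<(1+\eps)x_m$ for all $m$ once $T-t$ is large.

\emph{Step 2: the lower bound at a fixed level.}
Choose a multiple $\Lambda$ of $\delta$ with $(1+\eps)e^{-\rho\Lambda}\le\eps$, and put $T_k:=T-k(\Lambda+\delta)$.
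Let $z_k',e_k',u_k'$ be the Bermudan quantities with the same hazard rate and the same grid, but with maturity $T'\in T+\delta\mathbb N$.
Put
\[
 \tilde z_k(t,x):=(1+\eps)\,\bar z_k\bigl(t,x/(1+\eps)\bigr),\qquad\tilde e_k:=\tilde z_k^+,\qquad\tilde u_k:=\tilde z_k^- .
\]
We show by induction on $k$ that $\tilde z_k\ge z_k'$ for $t<T_k$.
We may assume that $\tilde e_{k-1}\ge e'_{k-1}$ for $t<T_{k-1}$; for $k=1$ both sides are zero.

Let $\omega(t):=\sup_x(\tilde u_k-u_k')^+(t,x)$.
Lemma~\ref{lem:berm}(ii) gives $\tilde u_k\le x$ and $u_k'\ge x-1$, so $\omega\le1$.
For $t<T_{k-1}-\delta$, equation \eqref{eq:za} gives
\begin{equation}\label{eq:omega}
 \tilde z_k-z_k'\ge\eps(1-e^{-\rho h})-e^{-\rho h}\omega(t+h).
\end{equation}
Since $\tilde u_k-u_k'\le(z_k'-\tilde z_k)^+$, it follows that
\[
 \eps+\omega(t)\le\max\{\eps,\ e^{-\rho h}(\eps+\omega(t+h))\}.
\]
By the choice of $\Lambda$, $\omega$ vanishes for $t\le T_k$.
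Now \eqref{eq:omega} completes the induction.
Refining the grid and letting $T'\to\infty$ in $\tilde u_k\le u_k'$, we obtain
\[
 \bar b^{[k]}(t)\ge x_k/(1+\eps)\qquad\text{whenever }T-t>k(\Lambda+\delta).
\]

\emph{Step 3: uniformity.}
Choose $m_0$ with $x_\infty\le(1+\eps)x_{m_0}$, and let $T-t>m_0(\Lambda+\delta)$.
With $k=m\wedge m_0$, the ordering of the boundaries gives $\bar b^{[m]}(t)\ge\bar b^{[k]}(t)\ge x_m/(1+\eps)^2$ for every $m$.
\end{proof}

\begin{theorem}[Comparison far from maturity]\label{th:long}
Under the standing assumptions, for every $\delta>0$ and every constant $\lambda>0$ there is $T_*<\infty$ such that
\[
 \bar b^{[m]}(t)>b^{[m]}(t)\qquad\text{for all $m\ge1$ and all $t,T$ with $T-t\ge T_*$.}
\]
\end{theorem}
\begin{proof}
The lower bound in \eqref{eq:main}, with $\rho_1=r$ and $\rho_2=r+\lambda$, does not depend on $m$.
Apply Lemma~\ref{lem:conv} with the hazard rates $0$ and $\lambda$.
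\end{proof}

The theorem does not extend to all time-dependent hazard rates.

\begin{proposition}[A nonconstant hazard rate]\label{prop:nonconstant}
In the Black--Scholes model with $\delta$ sufficiently small, there are $m$ and a bounded nondecreasing hazard rate such that $\bar b^{[m]}(0)<b^{[m]}(0)$ for all sufficiently large $T$.
\end{proposition}
\begin{proof}
The identity $(1-e^z)^+=\int_0^1z^-e^{\theta z}\dd\theta$ and exponential tilting give
\[
 e^{-rs}\frac{p(s)}s=\int_0^1e^{-(r-\theta\mu-\theta^2\sigma^2/2)s}\,
 \E\bigl[(\mu+\theta\sigma^2+\sigma B_1/\sqrt s)^-\bigr]\dd\theta .
\]
Both factors of the integrand are nonincreasing in $s$.
By \eqref{eq:xinf}, therefore, $-\log x_\infty(r)\le\int_0^\delta s^{-1}p(s)\dd s\le C\sqrt\delta$ for $\delta\le1$, with $C=C(r,\sigma)$.
Put $x:=e^{-2C\sqrt\delta}$ and choose $m$ with $x_m(r)>x$.
By Lemma~\ref{lem:conv}, $b^{[m]}(0)>x$ for large $T$.

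Let the hazard rate be $0$ before time $\delta/2$ and $\lambda^*$ afterwards.
Exercising once at time $\delta/2$ and using put--call parity gives
\[
 \bar\Xi^{[m]}(0,x)\ge e^{-r\delta/2}\E[(xR_{\delta/2}-1)^+]-\tfrac12r\delta-me^{-\lambda^*\delta/2}.
\]
For small $\delta$ the first term is at least a positive constant times $\sqrt\delta$.
The right side is then positive for large $\lambda^*$, so $\bar b^{[m]}(0)<x$.
\end{proof}

\section{Reversal at the feasibility deadlines}\label{sec:deadline}
In this section $T$ is finite and the hazard rate is any measurable function with
\begin{equation}\label{eq:hazard}
 0<\lambda_*\le\lambda(\cdot)\le\lambda^* .
\end{equation}

\subsection{Comparison of waiting losses}
For $0\le a\le\delta$ let $\bar w_k^a:=\sum_{a\le s<\delta}\bP_s\bar e_k$.
This is the part of the waiting loss incurred from the lag $a$ onwards.
On a given grid, consider the property
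\[
 (\mathrm H_k):\qquad \bar w_k^a(t,x)\ge w_k^a(t,x)\quad\text{for all }t\le d_k,\ \ x\le1,\ \ 0\le a\le\delta .
\]
Note that $(\mathrm H_0)$ is trivially true.
The next lemma shows that a larger waiting loss hastens exercise at early times and delays it at a deadline.

\begin{lemma}[Two effects of a larger waiting loss]\label{lem:window}
\leavevmode
\begin{enumerate}[label={\rm(\roman*)}]
\item If $(\mathrm H_k)$ holds, then $\bar u_{k+1}\le u_{k+1}$ for $t\le d_{k+1}$.
If it holds on all sufficiently fine grids, then $\bar b^{[k+1]}(t)\ge b^{[k+1]}(t)$ for $t\le d_{k+1}$.
\item Suppose that, for some $c>0$, we have $\bar w_k(d_k,x)\ge w_k(d_k,x)+c$ for all $x\le1$ on all sufficiently fine grids.
Then $\bar b^{[m]}(d_k)<b^{[m]}(d_k)$ for every $m>k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $(t,x)$ with $t\le d_{k+1}$.
Let $\tau$ be a stopping time such that either $\tau=\infty$ or $t+\tau$ is a grid time not exceeding $T$.
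Write
\[
 \langle\phi\rangle_\tau:=\E[e^{-r\tau}\pi_t(\tau)\phi(t+\tau,xR_\tau);\ \tau<\infty],\qquad a(\tau):=(\delta-\tau)^+ .
\]
The increment $D:=\bar v_{k+1}-\bar v_k\ge0$ satisfies $D-\bP_hD=\bar e_{k+1}-\bar e_k\ge0$, by Lemma~\ref{lem:berm}(iii).
Also $D=g-\bar w_k+\bar u_{k+1}$ up to time $T$.
Optional sampling gives
\[
 D(t,x)\ge\langle g-\bar w_k\rangle_\tau .
\]
Next, drop from $\bar w_k(t,x)$ the premiums collected before $\tau$.
The Markov property gives
\[
 \bar w_k(t,x)\ge\bigl\langle\bar w_k-\bar w_k^{a(\tau)}\bigr\rangle_\tau .
\]
Since $\bar f_{k+1}=D+\bar w_k$, addition yields
\begin{equation}\label{eq:window}
 \bar f_{k+1}(t,x)\ge\bigl\langle g-\bar w_k^{a(\tau)}\bigr\rangle_\tau .
\end{equation}

Let $\tau^*$ be the first entrance time into $\{\bar z_{k+1}\ge0\}$.
Before $\tau^*$ both $\bar e_{k+1}$ and $\bar e_k$ vanish, and at $\tau^*$ we have $\bar u_{k+1}=0$.
Hence \eqref{eq:window} is an equality for $\tau^*$.
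On $\{d_k<t+\tau^*\le T\}$ we have $\tau^*>\delta$, so the integrand equals $D$, which is zero after $d_k$.
On $\{t+\tau^*\le d_k\}$ the price is at most $1$, so $(\mathrm H_k)$ gives
\[
 0\le D\le g-\bar w_k^{a(\tau^*)}\le g-w_k^{a(\tau^*)} .
\]
Let $\tau$ equal $\tau^*$ on the latter event and $\infty$ otherwise.
Since $\pi_t\le1$, inequality \eqref{eq:window} for the problem without termination gives $\bar f_{k+1}(t,x)\le f_{k+1}(t,x)$.
This is the first assertion, and the second follows by refining the grid.

(ii) Refining the grid in Lemma~\ref{lem:berm}(v) gives $\bar\Xi^{[m]}=(\bar W^{[k]}-g)^+$ at time $d_k$, and likewise without bars.
At $x=b^{[m]}(d_k)\le1$, continuity forces $W^{[k]}(d_k,x)=g(x)$.
Hence $\bar\Xi^{[m]}(d_k,x)\ge c>0$.
\end{proof}

In the Black--Scholes model, let $b^{\rm A}(s)$ be the one-right boundary without termination when the time to maturity is $s$.
\citet{BBRS} proved that
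\begin{equation}\label{eq:bbrs}
 1-b^{\rm A}(s)\sim L(s):=\sigma\sqrt{s\log(1/s)}\qquad\text{as }s\downarrow0 .
\end{equation}

\begin{lemma}[Persistence to the left of a deadline]\label{lem:left}
Consider the Black--Scholes model.
Let $t=d_{k-1}-s$ be a grid time with $s>0$, and let $0<\kappa\le1$. Then
\begin{align}
 \bar u_k(t,x)&\ge\bP_s\bar u_k(t,x)-k(r+\lambda^*)s&&\text{for }x>0,\label{eq:U}\\
 u_k(t,x)&\le u_k(d_{k-1},\kappa)&&\text{for }x\le\kappa\,b^{\rm A}(s),\label{eq:Lo}
\end{align}
and \eqref{eq:U} also holds without bars.
Consequently, if $m>j$ and $\bar b^{[m]}(d_j)<b^{[m]}(d_j)$, then $\bar b^{[m]}<b^{[m]}$ on an interval $(d_j-\eta,d_j]$ with $\eta>0$.
\end{lemma}
\begin{proof}
For $t<d_{k-1}$, equation \eqref{eq:za} and Lemma~\ref{lem:berm}(iv) give $\bar u_k\ge\bP_h\bar u_k-k(r+\lambda^*)h$.
Iteration proves \eqref{eq:U}, and the same argument applies without bars.

In the variable $x$, the function $w_{k-1}$ is nonincreasing and $u_k$ is nondecreasing.
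Lemma~\ref{lem:berm}(v) therefore gives $u_k(d_{k-1},x)\le u_k(d_{k-1},\kappa)+(x-\kappa)^+$.
Let $\hat u$ be the excess value of the one-right Bermudan put with strike $\kappa$ and maturity $d_{k-1}$.
It has terminal value $(x-\kappa)^+$ and satisfies $\hat u=(\cP_h\hat u-\kappa(1-e^{-rh}))^+$.
By \eqref{eq:za}, $u_k\le(\cP_hu_k-(1-e^{-rh}))^+$.
Backward induction gives $u_k\le u_k(d_{k-1},\kappa)+\hat u$.
A Bermudan put is worth at most the American put, so $\hat u(t,x)=0$ for $x\le\kappa b^{\rm A}(s)$.
This proves \eqref{eq:Lo}.

For the last assertion we may take $m=k=j+1$, by Lemma~\ref{lem:berm}(v).
Refine the grid and let $s\downarrow0$.
Then \eqref{eq:U} gives $\limsup_{t\uparrow d_j}\bar b^{[m]}(t)\le\bar b^{[m]}(d_j)$.
Inequality \eqref{eq:Lo} with $\kappa=b^{[m]}(d_j)$ gives $\liminf_{t\uparrow d_j}b^{[m]}(t)\ge b^{[m]}(d_j)$.
\end{proof}

\subsection{Two rights}
\begin{theorem}[An explicit condition]\label{th:two}
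In addition to the standing assumptions and \eqref{eq:hazard}, suppose that $Z_1$ is unbounded below and that
\begin{equation}\label{eq:explicit}
 \inf_{0<s\le\delta}\frac{\lambda_*\,p(s)}{r(e^{\lambda^*s}-1)}>1 .
\end{equation}
Then $\bar b^{[2]}(t)\ge b^{[2]}(t)$ for $t\le T-2\delta$, whereas $\bar b^{[m]}(T-\delta)<b^{[m]}(T-\delta)$ for every $m\ge2$.
\end{theorem}
\begin{proof}
Since $\bar u_1\le u_1$, equation \eqref{eq:zb} gives, before maturity,
\[
 \bar e_1\ge e_1+(1-e^{-\lambda_*h})(\cP_hg^+)\one_{\{x\le b_1\}},\qquad e_1\le rh\one_{\{x\le b_1\}} .
\]
Let $t\le d_1$, $x\le1$ and $0\le s<\delta$, and put $h=h(t+s)$ and $G:=\{xR_s\le b_1(t+s)\}$.
The variables $\cP_hg^+(xR_s)$ and $\one_G$ are nonincreasing functions of $R_s$, so their covariance is nonnegative.
The mean of the first is at least $e^{-rh}p(s+h)$. Hence
\[
 \frac{e^{rs}}{\pi_t(s)}\,(\bP_s\bar e_1-\cP_se_1)(t,x)
 \ge\Pp(G)\bigl\{(1-e^{-\lambda_*h})e^{-rh}p(s+h)-rh(e^{\lambda^*s}-1)\bigr\}.
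\]
Since $s+h\le\delta$, condition \eqref{eq:explicit} shows that the expression in braces is at least $c\,hs$ on fine grids, for a fixed $c>0$.
This proves $(\mathrm H_1)$.

Also $\Pp(G)\ge\Pp(R_s<b_*)$.
This probability is positive and lower semicontinuous in $s>0$, so it is bounded away from zero on $[\delta/2,\delta]$.
Summing over $s$ gives the hypothesis of Lemma~\ref{lem:window}(ii) for $k=1$.
Both assertions follow from that lemma.
\end{proof}

\begin{example}[The parameters of \cite{Ano}]
Take the Black--Scholes model with $r=0.05$, $\sigma=0.3$ and $\delta=0.1$.
Comparing $R_s$ with the martingale $e^{-rs}R_s$ gives, for $s\le\delta$,
\[
 p(s)\ge2\Phi(\sigma\sqrt s/2)-1-(e^{rs}-1)\ge0.119\sqrt s-0.016\sqrt s\ge0.3\,s,
\]
where $\Phi$ is the standard normal distribution function.
For a constant $\lambda\in(0,25]$ we have $r(e^{\lambda s}-1)/\lambda\le0.23\,s$.
Thus \eqref{eq:explicit} holds.
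By Lemma~\ref{lem:left}, \eqref{eq:question} fails for every $m\ge2$ on an interval ending at $T-\delta$.
\end{example}

\subsection{Any number of rights and a short refractory period}
\begin{theorem}[Comparison and reversal]\label{th:short}
Consider the Black--Scholes model, and fix $m\ge2$ and $0<\lambda_*\le\lambda^*$.
There is $\delta_0=\delta_0(m,r,\sigma,\lambda_*,\lambda^*)>0$ such that the following hold for every $\delta\le\delta_0$, every finite $T$ and every hazard rate satisfying \eqref{eq:hazard}.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\bar b^{[m]}(t)\ge b^{[m]}(t)$ for all $t\le T-m\delta$.
\item For each $j=1,\ldots,m-1$ there is $\eta>0$ such that $\bar b^{[m]}(t)<b^{[m]}(t)$ for $d_j-\eta<t\le d_j$.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{app:short}, establishes $(\mathrm H_k)$ by induction on $k$.
The difficulty is that the reversal at one level reduces some of the premiums that enter the next level.
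We show that the boundary drops by at most a small multiple of $\delta$, and that the extra premium created by termination outweighs this loss.

\begin{remark}[Scope of the results]\label{rem:scope}
The bound $T_*$ in Theorem~\ref{th:long} does not depend on $m$, but $\delta_0$ in Theorem~\ref{th:short} does.
We do not know whether Theorem~\ref{th:short}(i) holds for all $m$ and $\delta$ under Poisson termination.
Proposition~\ref{prop:nonconstant} rules this out for general bounded hazard rates.
We also do not determine the lengths of the intervals in (ii).
In all cases, Proposition~\ref{prop:boundary} limits the reversal to the factor $e^{-(m-1)\lambda^*\delta}$.
\end{remark}

\appendix
\section{Short refractory periods}\label{app:short}
We work in the setting of Theorem~\ref{th:short}, with $1\le k\le m$.
The positive constants $c$ and $C$ may change from line to line, and depend only on $m,r,\sigma,\lambda_*,\lambda^*$.
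Each statement holds for $\delta$ below a bound depending on these parameters, and then on all sufficiently fine grids.
By Lemma~\ref{lem:berm}(iv), with or without bars,
\begin{equation}\label{eq:ebound}
 \bar e_k\le Ch\one_{\{x\le\bar b_k(t)\}}\quad(t<d_{k-1}),\qquad\qquad \bar w_k\le C\delta\quad(t\le d_k).
\end{equation}
Since $\bar f_k\ge g^+$ and $\Pp(R_h\le1)\to\frac12$ as $h\downarrow0$, the last term of \eqref{eq:zb} satisfies
\begin{equation}\label{eq:gain}
 (1-\pi_t(h))\cP_h\bar f_k(t,x')\ge\tfrac14\lambda_*h\,g^+(x)\qquad\text{whenever }x'\le x .
\end{equation}

\subsection{Preliminary estimates}
\begin{lemma}[Boundaries near a deadline]\label{lem:near}
For a grid time $t=d_{k-1}-s$ with $0<s\le\delta$,
\[
 \max\{\log b_k(t),\log\bar b_k(t)\}\le-0.95L(s),\qquad \log b_k(t)\ge-1.05L(s)-C\delta .
\]
Moreover, for every fixed $C_1$, we have $\bar w_k(d_k,x)=o(\delta)$ as $\delta\downarrow0$, uniformly in $x\ge1-C_1\delta$, the hazard rate and the grid.
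\end{lemma}
\begin{proof}
By \eqref{eq:U} and $\bar u_k\ge(x-1)^+$, with or without bars,
$\bar u_k(t,x)\ge\frac12\E[(xR_s-1)^+]-Cs$.
For $\log x=-0.95L(s)$ the expectation is at least
\[
 \sigma\sqrt s\;\Phi\bigl(-0.95\sqrt{\log(1/s)}-2\bigr)=s^{(1+0.95^2)/2+o(1)} .
\]
The exponent is less than one, so $\bar u_k(t,x)>0$.
This is the upper bound.
By \eqref{eq:ebound} and Lemma~\ref{lem:berm}(v), $u_k(d_{k-1},1-C\delta)=0$.
The lower bound now follows from \eqref{eq:Lo} and \eqref{eq:bbrs}.

Finally, \eqref{eq:ebound} gives $\bar w_k(d_k,x)\le C\sum_{0\le s<\delta}h\,\Pp(xR_s\le\bar b_k(d_k+s))$.
Fix $\theta\in(0,1)$.
The terms with $s>(1-\theta)\delta$ contribute at most $C\theta\delta$.
In the other terms $\log\bar b_k\le-0.95L(\theta\delta)$, and the probabilities tend to zero uniformly because $L(\theta\delta)/\sqrt\delta\to\infty$.
Let $\delta\downarrow0$ and then $\theta\downarrow0$.
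\end{proof}

\begin{lemma}[A Gaussian estimate]\label{lem:gauss}
Let $Y$ be normal with density $\varphi$, standard deviation $\varsigma\in(0,1]$ and mean $a\le\varsigma$.
Let $\log b_*\le\beta\le0$ and $\varphi^*:=\sup_{y\le\beta}\varphi(y)$. Then
\[
 \E[1-e^Y;\ Y\le\beta]\ge c\,\varsigma^2\varphi^*,\qquad\Pp(Y\le\beta)\le\sqrt{2\pi}\,\varsigma\varphi^* .
\]
\end{lemma}
\begin{proof}
Put $y_*:=a\wedge\beta$ and $\xi:=(a-y_*)/\varsigma$, so that $\varphi^*=\varphi(y_*)$.
The second bound is the inequality $\Pp(Y\le\beta)\le e^{-\xi^2/2}$.

For the first bound let $l:=\varsigma/(1+\xi)$ and $y\in[y_*-2l,y_*-l]$.
Then $\varphi(y)\ge e^{-2}\varphi^*$.
Since $-y_*\ge(\xi-1)^+\varsigma$, we also have $-y\ge\varsigma(1+\xi)/4$.
As $\varsigma(1+\xi)\le2-\log b_*$, it follows that $1-e^y\ge c\,\varsigma(1+\xi)$.
Integrate over this interval, which has length $l$.
\end{proof}

For a grid time $t<d_{k-1}$ and $\eps\ge0$, consider the property
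\[
 \mathrm A_k(t,\eps):\qquad
 \bar e_k(t,e^{-\eps}x)\ge e_k(t,x)+\tfrac14\lambda_*h\,(1-x)\one_{\{x\le b_k(t)\}}\quad\text{for all }x>0 .
\]
Write $J_k(s):=(\bP_s\bar e_k-\cP_se_k)(t,x)$, suppressing $(t,x)$.
Then $\bar w_k^a-w_k^a=\sum_{a\le s<\delta}J_k(s)$.

\begin{lemma}[Averaged premiums]\label{lem:transfer}
There is a constant $\alpha\in(0,1]$ with the following property.
Suppose that $0<s\le\delta$, $t+s<d_{k-1}$, $0\le\eps\le\delta$, and that $\mathrm A_k(t+s,\eps)$ holds.
Put $h=h(t+s)$, $\beta:=\log b_k(t+s)$ and $Y:=\log x+\eps+Z_s$.
\begin{enumerate}[label={\rm(\roman*)}]
\item $J_k(s)\ge-Ch\min\{1,\delta/\sqrt s\}$.
\item If $\eps\le\alpha s$ and $\log x\le\sigma\sqrt s/2$, then $J_k(s)\ge c\,h\,\E[1-e^Y;\ Y\le\beta]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q:=\E[1-e^Y;Y\le\beta]$, and let $\varphi$ be the density of $Y$.
The function $F(y):=e_k(t+s,e^y)$ is nonincreasing, is at most $Ch$, and vanishes for $y>\beta$.
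Thus $F(y-\eps)-F(y)$ is nonnegative, vanishes for $y>\beta+\eps$, and has integral at most $Ch\eps$.
By $\mathrm A_k(t+s,\eps)$,
\begin{align}
 e^{rs}J_k(s)&\ge\pi_t(s)\bigl(\E[F(Y)]+\tfrac14\lambda_*hQ\bigr)-\E[F(Y-\eps)]\notag\\
 &\ge\tfrac18\lambda_*hQ-Chs\,\Pp(Y\le\beta)-Ch\eps\sup_{y\le\beta+\eps}\varphi(y).\label{eq:star}
\end{align}
Since $\varphi\le C/\sqrt s$, and $J_k(s)\ge-Ch$ by \eqref{eq:ebound}, this proves (i).

In (ii), the mean $a$ of $Y$ is at most $\varsigma:=\sigma\sqrt s$, so Lemma~\ref{lem:gauss} applies.
Moreover
\[
 \sup_{y\le\beta+\eps}\varphi(y)\le\varphi^*\exp\bigl(\eps(a-\beta)^+/\varsigma^2\bigr)\le C\varphi^*,
\]
with $C$ independent of $\alpha\le1$.
The two negative terms in \eqref{eq:star} therefore have total size at most $C(\sqrt s+\alpha)hQ$.
Choose $\alpha$ small, and then $\delta$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{th:short}}
\begin{proof}
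Put $\eps_k:=k\alpha\delta/(100m)$.
Then $\eps_k\le\alpha s$ whenever $s\ge\delta/100$.

\emph{Step 1: $\mathrm A_k(t,\eps_k)$ holds for all $t<d_{k-1}$.}
We argue by induction on $k$ and write $x':=e^{-\eps_k}x$.
We first show that
\begin{equation}\label{eq:source}
 \bP_\delta\bar e_{k-1}(t,x')\ge\cP_\delta e_{k-1}(t,x),\qquad t<d_{k-1},\quad x>0 .
\end{equation}
This is trivial for $k=1$, so let $k\ge2$.
If $\log x\le\sigma\sqrt\delta/2$, it follows from Lemma~\ref{lem:transfer}(ii) at level $k-1$ with $s=\delta$, because $\bar e_{k-1}$ is nonincreasing in the price.
If $\log x>\sigma\sqrt\delta/2$, the induction hypothesis gives
\[
 \bP_\delta\bar e_{k-1}(t,x')\ge e^{-\lambda^*\delta}\,\cP_\delta e_{k-1}(t,e^{-\eps_1}x).
\]
Lowering the mean of $\log x+Z_\delta$ by $\eps_1$ multiplies its density at each point of $(-\infty,0]$ by at least $\exp(\eps_1/(4\sigma\sqrt\delta))$.
For small $\delta$ this factor exceeds $e^{\lambda^*\delta}$.
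Since $e_{k-1}$ vanishes above the strike, \eqref{eq:source} follows.

Next, by Lemma~\ref{lem:berm}(v),
\[
 \bar u_k(d_{k-1},x')=\bigl(\bar w_{k-1}(d_{k-1},x')+x'-1\bigr)^+\le(x-1)^+\le u_k(d_{k-1},x).
\]
Indeed, the left side vanishes for $x'\le1-C\delta$, by \eqref{eq:ebound}.
For larger $x'$, the waiting loss is $o(\delta)$ by Lemma~\ref{lem:near}, while $x-x'\ge c\delta$.

Starting from this inequality, backward induction in \eqref{eq:zb}, with \eqref{eq:gain} and \eqref{eq:source}, gives
\[
 \bar z_k(t,x')\ge z_k(t,x)+\tfrac14\lambda_*h\,g^+(x),\qquad t<d_{k-1},\quad x>0 .
\]
Taking positive parts proves $\mathrm A_k(t,\eps_k)$.

\emph{Step 2: $(\mathrm H_{k-1})$ implies $\mathrm A_k(t,0)$ for all $t<d_k$.}
By Lemma~\ref{lem:window}(i), $\bar u_k\le u_k$ up to time $d_k$.
By Step~1 and Lemma~\ref{lem:transfer}(ii), $\bP_\delta\bar e_{k-1}\ge\cP_\delta e_{k-1}$ for $t<d_k$ and $x\le1$.
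For these $(t,x)$, equations \eqref{eq:zb} and \eqref{eq:gain} give $\bar z_k\ge z_k+\frac14\lambda_*hg^+$.
This suffices, because the right side of $\mathrm A_k(t,0)$ vanishes for $x>1$.

\emph{Step 3: $(\mathrm H_{k-1})$ implies $(\mathrm H_k)$.}
Let $t\le d_k$, $x\le1$ and $0\le s<\delta$.
If $t+s<d_k$, then $J_k(s)\ge0$ by Step~2, directly for $s=0$ and through Lemma~\ref{lem:transfer}(ii) for $s>0$.
If $s\ge\delta/100$, then $J_k(s)\ge0$ by Step~1 and the same lemma.
The only terms that can be negative are thus those with $s<\delta/100$ and $t+s\ge d_k$.
Call them \emph{early}, and call the terms with $s\ge0.99\delta$ \emph{late}.

We may assume that $t>d_k-\delta/100$, since otherwise there are no early terms.
Every sum $\sum_{a\le s<\delta}J_k(s)$ that contains an early term contains all late terms.
It is therefore enough to show that the late terms outweigh the negative parts of the early terms.

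Put $L:=L(\delta)$.
The distance from $t+s$ to $d_{k-1}$ lies in $(0.99\delta,\delta]$ for an early term and in $(0,0.02\delta]$ for a late term.
Lemma~\ref{lem:near} gives
\[
 \log b_k(t+s)\le-0.9L\quad\text{(early)},\qquad\qquad\log b_k(t+s)\ge-0.2L\quad\text{(late)}.
\]
By Lemma~\ref{lem:transfer}(ii), each late term is at least $c\,hL\,\Pp(\log x+\eps_k+Z_s\le-0.2L)$.

Suppose first that $\log x\le-L/2$.
The last probability is at least $\frac12$, so the late terms sum to at least $c\,\delta L$.
By Lemma~\ref{lem:transfer}(i), and by \eqref{eq:ebound} for $s=0$, the negative parts of the early terms sum to at most $C\delta^{3/2}$ on a fine grid.
This is $o(\delta L)$.

Suppose next that $-L/2<\log x\le0$.
The probability in a late term is at least $\Phi(-0.21\sqrt{\log(1/\delta)})\ge\delta^{1/10}$, so the late terms sum to at least $c\,\delta^{11/10}L$.
For an early term, \eqref{eq:ebound} and $s<\delta/100$ give
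\[
 -J_k(s)\le Ch\,\Pp(Z_s\le-0.4L)\le Ch\exp\Bigl(-\frac{(0.3L)^2}{2\sigma^2\delta/100}\Bigr)=Ch\,\delta^{9/2}.
\]

In both cases the late terms exceed the negative parts of the early terms by at least $\delta^2$.
This proves $(\mathrm H_k)$.
With $t=d_k$ and $a=0$ it also gives
\begin{equation}\label{eq:margin}
 \bar w_k(d_k,x)\ge w_k(d_k,x)+\delta^2,\qquad x\le1 .
\end{equation}

\emph{Step 4: conclusion.}
Since $(\mathrm H_0)$ holds, induction gives $(\mathrm H_k)$ and \eqref{eq:margin} for $1\le k\le m-1$.
Assertion (i) is Lemma~\ref{lem:window}(i) with $k=m-1$.
Assertion (ii) follows from Lemmas~\ref{lem:window}(ii) and~\ref{lem:left}.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Ano(2026a)]{Ano} K.~Ano. Multiple stopping and exercise boundaries for American put options. arXiv:2610.30637, 2026.
\bibitem[Ano(2026b)]{AnoGRW} K.~Ano. Multiple stopping options on a geometric random walk. arXiv:2609.30239, 2026.
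\bibitem[Ano(2026c)]{AnoDiff} K.~Ano. Multiple stopping problems for one-dimensional It\^o diffusions. arXiv:2612.43134, 2026.
\bibitem[Barles et~al.(1995)]{BBRS} G.~Barles, J.~Burdeau, M.~Romano and N.~Samsoen. Critical stock price near expiration. \emph{Math. Finance}, 5:77--95, 1995.
\bibitem[Carmona and Touzi(2008)]{CT} R.~Carmona and N.~Touzi. Optimal multiple stopping and valuation of swing options. \emph{Math. Finance}, 18:239--268, 2008.
\bibitem[De~Angelis and Kitapbayev(2018)]{DK} T.~De~Angelis and Y.~Kitapbayev. On the optimal exercise boundaries of swing put options. \emph{Math. Oper. Res.}, 43:252--274, 2018.
\bibitem[Deza and Laurent(1997)]{DeLa} M.~Deza and M.~Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem[Dia and Lamberton(2011)]{DL} E.~H.~A. Dia and D.~Lamberton. Connecting discrete and continuous lookback or hindsight options in exponential L\'evy models. \emph{Adv. Appl. Probab.}, 43:1136--1165, 2011.
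\bibitem[Feller(1971)]{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II. Wiley, 2nd edition, 1971.
\bibitem[James and Kerber(1981)]{JK} G.~James and A.~Kerber. \emph{The Representation Theory of the Symmetric Group}. Addison-Wesley, 1981.
\bibitem[Kyprianou(2014)]{Kyprianou} A.~E. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}. Springer, 2nd edition, 2014.
\bibitem[Leung et~al.(2015)]{LYZ} T.~Leung, K.~Yamazaki and H.~Zhang. Optimal multiple stopping with negative discount rate and random refraction times under L\'evy models. \emph{SIAM J. Control Optim.}, 53:2373--2405, 2015.
\bibitem[Long and Zhang(2019)]{LZ} M.~Long and H.~Zhang. On the optimality of threshold type strategies in single and recursive optimal stopping under L\'evy models. \emph{Stochastic Process. Appl.}, 129:2821--2849, 2019.
\bibitem[Mordecki(2002)]{Mordecki} E.~Mordecki. Optimal stopping and perpetual options for L\'evy processes. \emph{Finance Stoch.}, 6:473--493, 2002.
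\bibitem[Nash(1980)]{Nash} P.~Nash. A generalized bandit problem. \emph{J. Roy. Statist. Soc. Ser. B}, 42:165--169, 1980.
\bibitem[Quah and Strulovici(2013)]{QS} J.~K.-H. Quah and B.~Strulovici. Discounting, values, and decisions. \emph{J. Polit. Econ.}, 121:896--939, 2013.
\bibitem[Whittle(1980)]{Whittle} P.~Whittle. Multi-armed bandits and the Gittins index. \emph{J. Roy. Statist. Soc. Ser. B}, 42:143--149, 1980.
\bibitem[Zeghal and Mnif(2006)]{ZM} A.~B. Zeghal and M.~Mnif. Optimal multiple stopping and valuation of swing options in L\'evy models. \emph{Int. J. Theor. Appl. Finance}, 9:1267--1297, 2006.
\end{thebibliography}

\end{document}
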